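# Counting Detectors Is Not Enough to Simulate Negative Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative selection algorithm (NSA) draws random detectors that match no normal element and reports the inputs that these detectors match. Its output distribution is determined by the *detector sampling distance*, and it has been stated that an NSA can be simulated efficiently whenever this distance can be computed efficiently. This holds for one label at a time. We ask whether it holds for the whole output, and prove that it does not unless integers can be factored in expected polynomial time. The result applies even when matching is easy, consistent detectors can be counted exactly, and the simulation may get a constant fraction of the labels wrong. For arbitrary matching functions, NSAs with an efficiently computable sampling distance decide exactly the languages in AWPP, a class that contains BQP. If the distance merely has a deterministic approximation scheme, simulation can be NP-hard. All three results come from one encoding, which turns the Fourier coefficients of any distribution into the distribution function of a random set.

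## 1 Introduction

A single T cell can respond to many different antigens. The responses of one immune repertoire to several antigens are therefore correlated: the cells that recognize one variant of a virus may well recognize the next. The repertoire is shaped by *negative selection*, which removes cells that react to the host. Forrest et al. [1] turned this process into a method for anomaly detection, the *negative selection algorithm* (NSA). The NSA inherits these correlations, because it labels all its inputs with the same random detectors.

The setting consists of a universe $\mathcal U$, a set $\mathcal P$ of patterns (detectors), and a rule that says which patterns match which elements. Fig. 1 shows the algorithm. We call the set $O$ of elements labeled $+1$ the *alarm set*.

```
NegativeSelection(S, M, n).
Input: self set S ⊆ U, monitor set M ⊆ U, integer n.
1  draw n detectors independently and uniformly from
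   those patterns that match no element of S
2  O ← the elements of M matched by at least one of them
3  label the elements of O with +1 and the rest of M with −1
```

**Fig. 1.** The NSA. Line 1 is traditionally carried out by rejection sampling.

Rejection sampling can be slow and $n$ can be exponentially large, so one would like to produce the output without generating the detectors. Let $\Delta(S,m)$ be the fraction of the admissible detectors that match $m$. Then $m$ raises an alarm with probability $1-(1-\Delta(S,m))^n$. Tossing such a coin for each $m$ gives every label the right distribution, but it loses the correlations. These correlations are still determined by $\Delta$, since we may also evaluate $\Delta$ on enlarged self sets. Our question is whether they can be recovered *efficiently*.

## 2 Related Work and Our Contribution

Polynomial time NSAs for certain string detectors are due to Elberfeld and Textor [4]. Liśkiewicz and Textor [3] introduced $\Delta$ as a general tool. Theorem 1 of Textor [2], attributed there to [3], asserts the following.

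> $(*)$ Whenever $\Delta$ is computable in expected polynomial time, some randomized algorithm with expected polynomial runtime is input-output-equivalent to the NSA.

Textor [2] goes on to derive approximation schemes for $\Delta$ from detector samplers, and gives a detector type for which sampling is easy although computing $\Delta$ is #P-hard.

We prove a separation in the other direction. Statement $(*)$ is correct if equivalence is understood label by label. If it refers to the distribution of the output of Fig. 1, then it implies that factoring is easy and that BPP = BQP = AWPP. We also identify the assumption under which exact counting would suffice when matching is easy. The assumption is that self-reducibility can be dropped from the reduction of sampling to counting of Jerrum et al. [5].

The question has a meaning beyond immune algorithms. Computing $\Delta$ gives access to $\Pr[O\subseteq T]$, the multivariate distribution function of the labels. A distribution function with respect to the lexicographic order permits efficient sampling [6]. For the inclusion order, the closest result we know concerns Gaussian boson sampling with threshold detectors. There the distribution function is given by determinants, and Quesada et al. [7] show that sampling with small total variation error is hard, assuming two conjectures on hafnians and that the polynomial hierarchy does not collapse. Their result supplies no efficient matching function and does not address wrong labels. We obtain both, and we determine the exact decision power of such distributions. The resulting class AWPP [8,9] has previously been characterized by machines with negative transition weights [10]. Our characterization uses ordinary probability distributions.

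We borrow several ideas. The cancellation between even and odd sets in Equation 3 also underlies visual cryptography [11]. Encoding a message as a random word in a coset of an algebraic-geometric code comes from secret sharing [12]. Hiding a witness in random linear equations is modeled on Simon's problem [13]. Classical codes were used to protect a hard distribution against noise by Bremner et al. [14]. The new ingredients are Lemmas 1 and 3.

## 3 Our Approach

We follow the notation of [2] and write $[1,k]=\{1,\dots,k\}$. A *detector type* $\mathcal D$ consists of a universe, a finite pattern set and a matching function, all depending on an index $L$. Algorithms receive $L$ in unary and $n$ in binary. We call $\mathcal D$ *explicit* if its patterns are all bit strings of some polynomial length and matching is decidable in polynomial time.

For $S\subseteq\mathcal U$, let $\mathcal D[S]$ be the set of *$S$-consistent* patterns, those that match no element of $S$. The detector sampling distance is

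$$\Delta(S,m)=1-\frac{|\mathcal D[S\cup\{m\}]|}{|\mathcal D[S]|},\tag{1}$$

with value $\bot$ if $\mathcal D[S]=\emptyset$. We say that $\mathcal D$ *admits counting* if $|\mathcal D[S]|$ is computable in deterministic polynomial time. In that case so is $\Delta$.

**Proposition 1.** *Let $\mathcal D[S]\ne\emptyset$ and $\nu(R)=|\mathcal D[S\cup R]|/|\mathcal D[S]|$. Then $\nu(R)$ can be computed from at most $|R|$ values of $\Delta$, and for $Y\subseteq M$,*

$$\Pr[O=Y]=\sum_{T\subseteq Y}(-1)^{|Y\setminus T|}\,\nu(M\setminus T)^n.\tag{2}$$

*Proof.* Add the elements of $R$ to $S$ one at a time and multiply the values of $1-\Delta$, stopping if a factor is zero. By Equation 1, this gives $\nu(R)$. The detectors are independent, so $\Pr[O\subseteq T]=\nu(M\setminus T)^n$. Möbius inversion gives Equation 2. □

Any obstacle to $(*)$ is therefore computational. We show that there is one even under a generous notion of simulation.

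An *$\varepsilon$-simulator* is a randomized algorithm with expected polynomial runtime and the following property. On every input with $\mathcal D[S]\neq\emptyset$, its output can be coupled with that of the NSA so that, with probability at least $2/3$, the two disagree on at most $\varepsilon|M|$ labels. An input-output-equivalent algorithm with expected polynomial runtime is an $\varepsilon$-simulator for every $\varepsilon$. From now on, $\varepsilon>0$ is the absolute constant of Lemma 3.

A *counted relation* is a family of sets $W_x\subseteq\{0,1\}^{N}$, with $N$ polynomial in $|x|$, for which both membership and $|W_x|$ are computable in polynomial time. For example, let $W_x$ contain only the sorted list of prime factors of the integer $x$, in a fixed encoding. This is a counted relation because primality is in P [15].

**Theorem 1 (Counting Does Not Yield Simulation).** *For every counted relation there is an explicit detector type that admits counting, and for which any $\varepsilon$-simulator yields an expected polynomial time algorithm that finds an element of each nonempty $W_x$. Either one of the following can be arranged in addition.*

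1. *The simulator is only run with $|S|=n=1$.*
2. *The simulator is only run with $S=\emptyset$, and for every self set at least half of all patterns are consistent.*

*In particular, $(*)$ implies that integers can be factored in expected polynomial time.*

The two cases correspond to the two sources of inefficiency discussed in [2], costly rejection sampling and large $n$. Counting removes neither. The construction also has a converse.

**Corollary 1.** *The following are equivalent, where "sampled" means sampled within total variation distance $\beta$ in time polynomial in the input size and $1/\beta$.*

1. *The NSA output can be sampled for every explicit detector type that admits counting.*
2. *The uniform distribution on nonempty $W_x$ can be sampled for every counted relation.*

Statement $(*)$ does not require efficient matching, and without that requirement more is possible. A *GapP function* is a sum $\sum_\omega Q(x,\omega)$ over all strings $\omega$ of some polynomial length, where $Q$ is integer-valued and computable in polynomial time. One may take $Q\in\{-1,0,1\}$. By Fenner [9], a language is in AWPP if and only if there are a GapP function $g$ and a polynomial $t=t(|x|)$ such that $g(x)/2^t$ lies in $[2/3,1]$ for members and in $[0,1/3]$ for nonmembers.

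A *GapP distribution* is a family of probability distributions $p_x(z)=g(x,z)/2^t$ on strings of polynomial length, with $g$ in GapP. The outputs of uniform quantum circuits of Hadamard and Toffoli gates are examples, and BQP ⊆ AWPP [8].

**Theorem 2 (The Power of NSAs with an Easy Sampling Distance).**

1. *For every GapP distribution there is a detector type that admits counting and has the following property. From one NSA run with $n=1$, a sample within total variation distance $O(2^{-|x|})$ of $p_x$ can be computed in polynomial time, even if an adversary alters $\varepsilon|M|$ labels.*
2. *A language is in AWPP if and only if it is decided by a bounded-error polynomial time algorithm that may call the NSA of some detector type whose $\Delta$ is computable in deterministic polynomial time.*
3. *If every detector type that admits counting has an $\varepsilon$-simulator, then BPP = BQP = AWPP.*

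By part 2, samples from such an NSA cannot solve NP-complete problems unless NP ⊆ AWPP. This changes if $\Delta$ is only approximable.

**Theorem 3 (Approximate Counting).** *There is an explicit detector type for which $\Delta$ has a deterministic fully polynomial time approximation scheme, but which has no $\varepsilon$-simulator unless NP = RP.*

## 4 Proofs of the Main Theorems

We begin with three technical lemmas. Throughout, $\mathbb F$ is the field with $q=2^{12}$ elements, $\chi(a)=(-1)^{\operatorname{Tr}a}$ is its canonical additive character, and $\delta=q^{-12}$. Expectations over finite sets are uniform unless stated otherwise. A distribution $p$ on $\mathbb F^\ell$ has Fourier coefficients $\hat p(u)=\sum_z p(z)\chi(u\cdot z)$.

For a finite set $B$ and a function $\varphi:2^B\to\mathbb R$, define the *cumulative*

$$\Gamma\varphi(T)=2^{-|B|}\sum_{Y\subseteq T}\varphi(Y).$$

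A *density* is a nonnegative $\varphi$ with $\Gamma\varphi(B)=1$. It describes a random set $Y$ with $\Pr[Y\subseteq T]=\Gamma\varphi(T)$. If $\varphi$ is a product of functions on the parts of a partition of $B$, then $\Gamma\varphi$ is the product of their cumulatives. Moreover, for $I\subseteq B$,

$$\varphi(Y)=(-1)^{|Y|}\,[I\subseteq Y]\quad\Longrightarrow\quad\Gamma\varphi(T)=0\ \text{ for all }T\ne I,\tag{3}$$

where $[\cdot]$ is the indicator of a statement.

**Lemma 1 (Encoding One Symbol).** *There are a finite set $B$, a map $\gamma:2^B\to\mathbb F$, and functions $\varphi_{a,\tau}:2^B\to[-1,1]$ with dyadic rational values, for $a\in\mathbb F^*$ and $\tau\in\mathbb F$, with the following properties. Put $\varphi_0=1$ and $\varphi_a=\mathbb E_\tau\varphi_{a,\tau}$ for $a\ne0$.*

- *(a) The cumulatives $\Gamma\varphi_{a,\tau}$ have pairwise disjoint supports, and they all vanish at $B$.*
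- *(b) $|\varphi_{a,\tau}-\varphi_a|\le\delta$ everywhere.*
- *(c) For each $b\in\mathbb F$, the function $\rho_b=\sum_{a\in\mathbb F}\chi(ab)\varphi_a$ is a density. A set $Y$ drawn from it satisfies $\gamma(Y)=b$ with probability at least $1-\delta$.*

*Proof.* We use an integer $t$ and a power of two $h\geq2$, both fixed at the end.

**Step 1.** We construct nearly equal functions that share no monomials. Color the edges of the complete bipartite graph $K_{h,h}$ independently and uniformly with the $q^2$ colors in $\mathbb F^2$. Let $U,U'$ be subsets of the two sides. By Hoeffding's inequality, the number of edges of a given color between them differs from $|U||U'|/q^2$ by more than $h^{7/4}$ with probability at most $2\exp(-2h^{3/2})$. There are $q^24^h$ choices of color and subsets. For large $h$, we can therefore fix a coloring with no such deviation.

Let $V$ be the vertex set of $t$ disjoint copies of this colored graph, with sides $X_i,X_i'$. For $Y\subseteq V$, let $e_{c,i}(Y)$ count the edges of color $c$ in copy $i$ that have both ends in $Y$. Define

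$$\psi_c(Y)=1-\prod_{i=1}^t\Big(1-\frac{q^2e_{c,i}(Y)}{h^2}\Big),\qquad
\psi(Y)=1-\prod_{i=1}^t\Big(1-\frac{|Y\cap X_i|\,|Y\cap X_i'|}{h^2}\Big).$$

Then $0\le\psi\le1$ and $\mathbb E\psi=1-(3/4)^t$. For fixed $t$, we have $\max_{c,Y}|\psi_c(Y)-\psi(Y)|\to0$ as $h\to\infty$.

Expanding the product writes $\psi_c$ as a linear combination of indicators $[I\subseteq Y]$. Each $I$ is the vertex set of a nonempty collection of edges of color $c$, at most one from each copy. Such an $I$ determines $c$ and differs from $V$. By Equation 3, the cumulatives of the functions $(-1)^{|Y|}\psi_c(Y)$ have pairwise disjoint supports and vanish at $V$.

**Step 2.** Let $B$ consist of disjoint copies $V_j$ of $V$, one for each $j\in\mathbb F^*$, and write $Y_j=Y\cap V_j$. Put $J(a)=\{j\in\mathbb F^*:\operatorname{Tr}(aj)=1\}$ and $\lambda=1-2^{-t}$. Define

$$\varphi_{a,\tau}(Y)=\lambda\prod_{j\in J(a)}(-1)^{|Y_j|}\psi_{(a,\tau)}(Y_j),\qquad
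\gamma(Y)=\sum_{j:\ |Y_j|\text{ odd}}j.$$

The values of $\varphi_{a,\tau}$ are dyadic. For nonzero $a,a'$ there is some $j\in J(a)\cap J(a')$, because a vector space is not the union of two proper subspaces. If $\Gamma\varphi_{a,\tau}$ and $\Gamma\varphi_{a',\tau'}$ are both nonzero at $T$, then Step 1 applied to $T_j$ gives $(a,\tau)=(a',\tau')$. Step 1 also gives $\Gamma\varphi_{a,\tau}(B)=0$. This proves (a).

**Step 3.** Replace every $\psi_c$ by $\psi$. Then $\varphi_{a,\tau}$ becomes

$$\varphi_a^*(Y)=\lambda\,\chi(a\gamma(Y))\prod_{j\in J(a)}\psi(Y_j),$$

and $\rho_b$ becomes $\rho_b^*=1+\sum_{a\ne0}\chi(ab)\varphi_a^*$.

Fix $Y$. Choose independent bits $\xi_j$ with $\mathbb E(-1)^{\xi_j}=\psi(Y_j)$, and let $\xi=\sum_j\xi_j\,j\in\mathbb F$. Then $\mathbb E\chi(a\xi)=\prod_{j\in J(a)}\psi(Y_j)$, so orthogonality of characters gives

$$\rho_b^*(Y)=1-\lambda+\lambda q\Pr[\xi=b+\gamma(Y)]\ \ge\ 1-\lambda.$$

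If $\gamma(Y)=b$, the probability in this formula is at least $\prod_j\psi(Y_j)\ge1-\sum_j(1-\psi(Y_j))$. For uniform $Y$, the value $\gamma(Y)$ is uniform in $\mathbb F$. Hence

$$\mathbb E_Y\big([\gamma(Y)=b]\,\rho_b^*(Y)\big)\ \ge\ \lambda\big(1-q^2(3/4)^t\big).$$

Fix $t$ so that the right side exceeds $1-\delta$. This bound, the bound $\rho^*_b\ge1-\lambda>0$, and the bound $|\varphi_a^*|\le\lambda<1$ do not depend on $h$. Since $\max|\varphi_{a,\tau}-\varphi_a^*|\to0$, any sufficiently large $h$ gives $|\varphi_{a,\tau}|\le1$, property (b), $\rho_b\ge0$, and the probability bound in (c). Finally, $\Gamma\rho_b(B)=1$ by (a). □

The objects in Lemma 1 have constant size, so we can build them into our algorithms. The next lemma collects standard facts about codes.

**Lemma 2.** *Given $\ell\ge1$, one can construct in time polynomial in $\ell$ linear codes $C_0\subset C\subset\mathbb F^d$, with $20\ell\le d=O(\ell)$, such that:*

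- *$\dim C=\dim C_0+\ell$, and $C$ can be decoded from $d/20$ errors in polynomial time;*
- *$K=C_0^\perp$ has dimension at least $\ell$, and each nonzero word of $K$ has weight greater than $2d/3$.*

*Proof.* The $i$-th field of the Garcia–Stichtenoth tower over $\mathbb F_{64^2}$ has genus $g\le64^i$ and yields nested one-point codes $C(s)$ of length $d=63\cdot64^i$ [16]. Their generator matrices are computable in time polynomial in $d$ [17]. For $2g-2<s<d$, the code $C(s)$ has dimension $s+1-g$ and dual distance at least $s-2g+2$ [18]. It can be decoded from $\lfloor(d-s-g-1)/2\rfloor$ errors in polynomial time [19].

Take the least $i\ge1$ with $d\ge20\ell$, and put $C_0=C(3d/4)$ and $C=C(3d/4+\ell)$. The claims follow from $g\le d/63$, $\ell\le d/20$ and $d\geq4032$. □

We now encode whole messages. The message can be read from the encoding despite many errors, yet each value of the encoding's distribution function depends on only one Fourier coefficient of the message distribution.

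**Lemma 3 (From Fourier Coefficients to Distribution Functions).** *There is a constant $\varepsilon>0$ with the following property. For every $\ell$ there are $k=O(\ell)$, a randomized map $\mathrm{Enc}:\mathbb F^\ell\to2^{[1,k]}$ that uses a fixed number $O(\ell)$ of fair coins, and maps $\mathrm{Dec},u,v:2^{[1,k]}\to\mathbb F^\ell$. There is also a map $\kappa$ from $2^{[1,k]}$ to the dyadic rationals in $[-2^{-\ell},2^{-\ell}]$. All are computable in time polynomial in $\ell$, and the following hold.*

*(a) For each $z$, with probability at least $1-2^{-\ell}$, every set that differs from $\mathrm{Enc}(z)$ in at most $\varepsilon k$ elements is mapped to $z$ by $\mathrm{Dec}$.*

*(b) If $z$ is drawn from any distribution $p$, then for all $T\subseteq[1,k]$,*

$$\Pr[\mathrm{Enc}(z)\subseteq T]=2^{|T|-k}\big(1+\kappa(T)\,\hat p(u(T))\big).$$

*(c) Let $f:\mathbb F^\ell\times\mathbb F^\ell\to[-q^\ell,q^\ell]$ satisfy $\mathbb E_vf(u,v)=\hat p(u)$ for all $u$. Then there is a random set $Y$, within total variation distance $2^{1-\ell}$ of the random set in (b), such that for all $T$,*

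$$\Pr[Y\subseteq T]=2^{|T|-k}\big(1+(1-2^{-\ell})\,\kappa(T)\,f(u(T),v(T))\big).$$

*Proof.* Take the codes of Lemma 2. Let $G$ be a $d\times\ell$ matrix with $C=C_0\oplus G\mathbb F^\ell$. Let $H$ be an $\ell\times d$ matrix whose rows are linearly independent words of $K$. Put $k=d|B|$ and view $[1,k]$ as $d$ copies of $B$, called *blocks*. In this proof, $Y_i$ and $T_i$ denote the parts of $Y$ and $T$ in block $i$.

**Step 1.** To encode $z$, choose $b$ uniformly from $Gz+C_0$ and draw the blocks $Y_i$ independently from the densities $\rho_{b_i}$. All probabilities are dyadic, so $O(d)$ coins suffice. To decode, apply $\gamma$ to each block, decode in $C$, and read off the coset of $C_0$. If this fails, return $0$.

By Lemma 1(c), more than $d/40$ blocks have $\gamma(Y_i)\ne b_i$ with probability at most $2^d\delta^{d/40}\le2^{-\ell}$. Set $\varepsilon=1/(40|B|)$. Altering $\varepsilon k$ elements affects at most $d/40$ further blocks. This proves (a).

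**Step 2.** For $A\in\mathbb F^d$, put $\Phi_A(Y)=\prod_i\varphi_{A_i}(Y_i)$. Given $b$, the encoding has density $\sum_A\chi(A\cdot b)\Phi_A$. The average of $\chi(A\cdot b)$ over $b\in Gz+C_0$ is $\chi(A\cdot Gz)$ if $A\in K$, and zero otherwise. For $z$ drawn from $p$, the density is therefore

$$\sigma_p=1+\sum_{A\in K\setminus\{0\}}\hat p(G^\top A)\,\Phi_A.\tag{4}$$

Fix $T$. For each $i$, let $(a_i,\tau_i)$ be the unique pair with $\Gamma\varphi_{a_i,\tau_i}(T_i)\ne0$, or $(0,0)$ if there is none. By Lemma 1(a), $\Gamma\Phi_A(T)\ne0$ is possible only if

$$A_i\in\{0,a_i\}\quad\text{for all }i.\tag{5}$$

At most one nonzero $A\in K$ satisfies this condition. Indeed, suppose that $A\neq A'$ both do. In each coordinate, at most two of $A$, $A'$ and $A+A'$ are nonzero, so their weights add up to at most $2d$. This contradicts Lemma 2. The solutions of Equation 5 in $K$ form an $\mathbb F_2$-linear space, so Gaussian elimination finds the nonzero solution if it exists.

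If it does not exist, let $\kappa(T)$, $u(T)$ and $v(T)$ be zero. Otherwise call it $A$, let $\tau(T)$ have entries $\tau_i$ on the support of $A$ and zeros elsewhere, and set

$$\kappa(T)=2^{k-|T|}\,\Gamma\Phi_A(T),\qquad u(T)=G^\top A,\qquad v(T)=H\tau(T).$$

Applying $\Gamma$ to Equation 4 proves (b).

The number $\kappa(T)$ is a product of one dyadic factor per block. If $A_i=0$, the factor is $1$. Otherwise it is $1/q$ times the average of $\varphi_{A_i,\tau_i}$ over the subsets of $T_i$. Hence $|\kappa(T)|\le q^{-2d/3}\le2^{-\ell}$. Note also that $\kappa([1,k])=0$, by Lemma 1(a).

**Step 3.** For nonzero $A\in K$, let $\tau$ now range over all vectors in $\mathbb F^d$ that vanish outside the support of $A$. Put $\Phi_{A,\tau}(Y)=\prod_{i:A_i\ne0}\varphi_{A_i,\tau_i}(Y_i)$, so that $\Phi_A=\mathbb E_\tau\Phi_{A,\tau}$. Define

$$\sigma_f=1+\sum_{A\in K\setminus\{0\}}\mathbb E_\tau\big(f(G^\top A,H\tau)\,\Phi_{A,\tau}\big).$$

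At a given $T$, only the pair $(A,\tau(T))$ from Step 2 can have $\Gamma\Phi_{A,\tau}(T)\ne0$. Thus

$$\Gamma\sigma_f(T)=2^{|T|-k}\big(1+\kappa(T)f(u(T),v(T))\big).\tag{6}$$

We claim that $\sigma_f$ is pointwise close to $\sigma_p$. Expand $f(u,v)=\sum_{y\in\mathbb F^\ell}f_y(u)\chi(y\cdot v)$. Then $|f_y(u)|\le q^\ell$ and $f_0(u)=\hat p(u)$, so the terms with $y=0$ reproduce Equation 4. For $y\ne0$, the vector $A'=H^\top y$ is a nonzero word of $K$, and

$$\mathbb E_\tau\big(\chi(y\cdot H\tau)\,\Phi_{A,\tau}(Y)\big)=\prod_{i:A_i\ne0}\mathbb E_{\tau_i}\big(\chi(A'_i\tau_i)\,\varphi_{A_i,\tau_i}(Y_i)\big).$$

Every factor has absolute value at most $1$. If $A_i'\ne0$, the character has mean zero, so we may subtract $\varphi_{A_i}(Y_i)$ from $\varphi_{A_i,\tau_i}(Y_i)$ without changing the factor. By Lemma 1(b), that factor has absolute value at most $\delta$. The supports of $A$ and $A'$ share more than $d/3$ coordinates. Summing over $A$ and $y$ gives

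$$|\sigma_f-\sigma_p|\le q^d\,q^{2\ell}\,\delta^{d/3}\le q^{-d}\le\eta,\qquad\text{where }\eta=2^{-\ell}.$$

In particular $\sigma_f\ge-\eta$, so $\sigma=(1-\eta)\sigma_f+\eta$ is nonnegative. By Equation 6 and $\kappa([1,k])=0$, it is a density with the distribution function stated in (c). Finally, $\mathbb E|\sigma-\sigma_p|\le\eta+\eta\,\mathbb E|1-\sigma_p|\le3\eta$, so the total variation distance is at most $2\eta$. □

We can now prove the theorems.

*Proof (Theorem 1).* We first turn a family of random sets into a detector type. Then we choose the sets so that they hide a witness, and finally we extract the witness.

**Step 1.** Suppose that for each $x\in\{0,1\}^L$ we have a set $\Omega_x\subseteq\{0,1\}^r$ and a map $Y_x:\Omega_x\to2^{[1,k]}$, with $r$ and $k$ polynomial in $L$. Let

$$\mathcal U=\{0,1\}^L\times\{0,\dots,k\},\qquad\mathcal P=\{0,1\}^L\times\{0,1\}^r.$$

A pattern $(x,\omega)$ has *address* $x$, and it is *valid* if $\omega\in\Omega_x$. There are two kinds of elements.

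- The *probe* $(x,j)$, for $j\ge1$, is matched exactly by the valid patterns $(x,\omega)$ with $j\in Y_x(\omega)$.
- The *selector* $(x,0)$ is matched by all patterns except the valid ones with address $x$.

Let $c_x(T)=|\{\omega\in\Omega_x:Y_x(\omega)\subseteq T\}|$. For a self set $S$, let $T_x=\{j\in[1,k]:(x,j)\notin S\}$. Then

$$|\mathcal D[S]|=\begin{cases}|\mathcal P|-\sum_x\big(c_x([1,k])-c_x(T_x)\big)&\text{if }S\text{ contains no selector},\\ c_x(T_x)&\text{if }(x,0)\text{ is its only selector},\\ 0&\text{otherwise.}\end{cases}$$

Only addresses that occur in $S$ contribute to the sum. So $\mathcal D$ admits counting whenever $c_x(T)$ is computable in polynomial time. On the input

$$S=\{(x,0)\},\qquad M=\{x\}\times[1,k],\qquad n=1,\tag{7}$$

the alarm set, viewed as a subset of $[1,k]$, is $Y_x(\omega)$ for a uniform $\omega\in\Omega_x$.

**Step 2.** Append $L=|x|\geq1$ zeros to each witness, so that $N\ge L$ and $|W_x|\le2^{N-1}$. Regard witnesses as vectors in $\mathbb F^N$, and put $\ell=2N(N+1)$. Let $\Omega_x$ consist of all triples of a witness $w\in W_x$, a matrix $Z\in\mathbb F^{2N\times N}$, and coins for $\mathrm{Enc}$. Let $Y_x$ map such a triple to the resulting encoding of $(Z,Zw)\in\mathbb F^\ell$. This detector type is explicit.

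If $W_x$ is empty, then $c_x=0$. Otherwise, let $p_x$ be the distribution of $(Z,Zw)$ for uniform $w$ and $Z$. For $U\in\mathbb F^{2N\times N}$ and $y\in\mathbb F^{2N}$,

$$\hat p_x(U,y)=\mathbb E_{w,Z}\,\chi\big((U+yw^\top)\cdot Z\big)=\Pr_w[U=yw^\top].$$

For $y=0$, this equals $[U=0]$. For $y\ne0$, at most one vector $w$ satisfies $U=yw^\top$, and it can be read from a row of $U$. The coefficient is $1/|W_x|$ if this vector exists and belongs to $W_x$, and it is zero otherwise. Thus $\hat p_x$ is computable in polynomial time, and so is $|\Omega_x|$. By Lemma 3(b), so is $c_x(T)$.

**Step 3.** The matrix $Z$ has rank less than $N$ with probability at most $q^Nq^{-2N}\le2^{-N}$. Together with Lemma 3(a), this shows that, except with probability $2^{1-N}$, we recover $w$ from every set within distance $\varepsilon k$ of the encoding. We only need to decode and solve a linear system.

Running an $\varepsilon$-simulator on the input in Equation 7 therefore yields a witness with probability at least $2/3-2^{1-N}$. We check the result and repeat until it is a witness. Inputs with $L<9$ are solved by exhaustive search. This gives case 1.

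For case 2, delete the selectors from the universe. Invalid patterns then match nothing, and they make up at least half of $\mathcal P$. A uniform pattern is valid with address $x$ with probability $\theta=|W_x|2^{-L-N}\le2^{-L}$. Use $S=\emptyset$, the same $M$, and $n=\lfloor1/\theta\rfloor$. For $L\ge9$, exactly one such pattern is drawn with probability

$$n\theta(1-\theta)^{n-1}\ge(1-\theta)/e>0.36.$$

Conditioned on this event, the alarm set is distributed as before. A simulator run thus yields a witness with probability at least $0.36-1/3-2^{1-N}>0.02$, and we repeat as before. □

*Proof (Corollary 1).* Assume statement 1. If $\beta\ge2^{2-N}$, simulate the input in Equation 7 with error $\beta/2$ and recover the witness. The result is within distance $\beta/2+2^{1-N}\le\beta$ of uniform on $W_x$. For smaller $\beta$, we can afford to enumerate $\{0,1\}^N$.

Conversely, assume statement 2 and let $\mathcal D$ be explicit and admit counting. After padding, the sets $\mathcal D[S]\setminus\mathcal D[S\cup R]$, indexed by $(1^L,S,R)$, form a counted relation. We skip over detectors that change nothing, as in rejection-free Monte Carlo methods [20].

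Let $R\subseteq M$ be the set of elements not yet matched. The waiting time for the next detector that matches an element of $R$ is geometric with parameter $1-\nu(R)$. Independently of the waiting time, that detector is uniform on $\mathcal D[S]\setminus\mathcal D[S\cup R]$. Stop if $\nu(R)=1$. Otherwise sample the waiting time, and stop if the total now exceeds $n$. If it does not, sample the detector, remove the elements it matches from $R$, and repeat. On stopping, output the alarm set $M\setminus R$.

At most $|M|$ rounds involve sampling, so error $\beta/(2|M|)$ per sample suffices. A waiting time, truncated at $n+1$, can be sampled with this error by inversion and binary search, using $O(\log(n|M|/\beta))$ bits of precision. □

*Proof (Theorem 2).* **Part 1.** After padding, we may write

$$p_x(z)=2^{-t}\sum_{\omega\in\{0,1\}^N}Q(x,z,\omega),$$

where $z\in\{0,1\}^N$, $N\ge|x|$ and $Q\in\{-1,0,1\}$. Put $\ell=2N$ and identify $z$ with $(z,0)\in\mathbb F^\ell$. Define

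$$f(u,v)=\begin{cases}q^\ell\,2^{-t}\,Q(x,z,\omega)\,\chi(u\cdot(z,0))&\text{if }v=(z,\omega)\in\{0,1\}^{2N},\\0&\text{otherwise.}\end{cases}$$

Then $|f|\le q^\ell$ and $\mathbb E_vf(u,v)=\hat p_x(u)$, and $f$ is computable in polynomial time. Lemma 3(c) gives a random set $Y$ whose distribution function is dyadic and computable in polynomial time. Its values are multiples of $2^{-r}$ for some polynomial $r$ in $|x|$. By Möbius inversion, so are the point probabilities of $Y$.

There is hence a map $Y_x$ on $\Omega_x=\{0,1\}^r$ that sends the uniform distribution to the distribution of $Y$. We do not need to compute this map. Step 1 of the proof of Theorem 1 gives a detector type that admits counting, and whose alarm set on the input in Equation 7 is distributed as $Y$. By Lemma 3(a) and (c), this set can be coupled with a sample $z$ from $p_x$ so that, except with probability $3\cdot2^{-\ell}$, every alteration of at most $\varepsilon k$ labels decodes to $z$.

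**Part 3 and "only if" in part 2.** A language in AWPP gives a GapP distribution on one bit, with probabilities $g(x)/2^t$ and $(2^t-g(x))/2^t$. The product of $101$ copies is again a GapP distribution, and its majority is the wrong answer with probability less than $0.01$. By part 1, one NSA call decides the language with bounded error. With an $\varepsilon$-simulator in place of the call, the answer is correct with probability at least $2/3-0.01-o(1)$. The language is then in BPP, and part 3 follows from BPP ⊆ BQP ⊆ AWPP.

**"If" in part 2.** Amplify the algorithm to error at most $1/100$, and clock it so that it halts in polynomial time whatever answers it receives. Calls with $\mathcal D[S]=\emptyset$ can be recognized from $\Delta$. By convention they return the empty alarm set, which corresponds to $\nu\equiv1$.

Write the acceptance probability as a sum over coin sequences and answer sequences $Y_1,Y_2,\dots$, and expand the probability of each answer by Equation 2. The resulting terms can be indexed by strings of some polynomial length $s$. Each term is zero or has the form

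$$\pm\,2^{-r}\prod_i\nu_i(M_i\setminus T_i)^{n_i},$$

where $r$ is the number of coins. By Proposition 1 and repeated squaring with polynomial precision, we can compute an integer multiple of $2^{-t}$ within $2^{-t}$ of each term, where $t=s+7$.

Summing these integers gives a GapP function $g$ such that $g(x)/2^t$ is within $1/50$ of $1$ for members and within $1/50$ of $0$ for nonmembers. Then $(2^t+6g(x))/2^{t+3}$ lies in $[2/3,1]$ or $[0,1/3]$, respectively. The language is in AWPP. □

*Proof (Theorem 3).* Read each $x\in\{0,1\}^L$ as a Boolean formula in at most $L$ variables, and apply Lemma 3 with $\ell=L$. A pattern is a tuple $(x,z,z',\omega)$, where $x,z,z'\in\{0,1\}^L$ and $\omega$ is a coin string for $\mathrm{Enc}$. It is *valid* if $z$ satisfies $x$ or if $z=z'=0^L$.

The universe has one selector for each $x$, matched by all patterns except the valid ones with address $x$. It also has probes $j\in[1,k]$, now shared by all addresses. A pattern, valid or not, matches $j$ if $j\in\mathrm{Enc}(z)$ under the coins $\omega$. This detector type is explicit.

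If $S$ contains two selectors, then $\Delta=\bot$. Suppose it contains at most one. Selectors do not constrain $\omega$. By Lemma 3(b), for every $z$ and every set $R$ of probes, the fraction of coin strings whose encoding avoids $R$ is $2^{-|R|}(1\pm2^{-L})$. Hence $\mathcal D[S]\ne\emptyset$, and there are three cases.

- If $m\in S$, then $\Delta(S,m)=0$.
- If $m\notin S$ is a probe, then $\Delta(S,m)=1/2\pm O(2^{-L})$.
- If $m\notin S$ is a selector, then $\Delta(S,m)\ge1-2^{-L}$. Indeed, either $S$ selects another address, or the address is uniform on $\mathcal D[S]$.

This gives $\Delta$ with relative error $O(2^{-L})$. If a smaller error $\beta$ is requested, we enumerate all $2^{O(L)}$ patterns, which takes time polynomial in the input size and $1/\beta$.

Now let $x$ be satisfiable. Take $S$ to be its selector, $M$ the set of probes, and $n=1$. Every satisfying assignment occurs with all $2^L$ values of $z'$, so the detector carries a satisfying $z$ with probability at least $1-2^{-L}$. Decoding the output of an $\varepsilon$-simulator therefore gives a satisfying assignment with probability at least $2/3-2^{1-L}$. The assignment can be checked, so NP = RP. □

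## 5 Outlook

The sampling distance determines the output of an NSA, but computing it does not in general let us produce that output. This gives a further reason for the sampling approach of [2]. The samplers themselves are needed, since by Theorem 3 an approximation scheme for $\Delta$ cannot replace them.

Our detector types are artificial. If a detector type still admits counting after a prefix of the pattern is fixed, then patterns can be sampled symbol by symbol, and the algorithm in the proof of Corollary 1 reproduces the joint output. Our results show that some structure beyond counting has to be assumed.

The constant $\varepsilon$ that we obtain is extremely small, and we have not tried to optimize it. At the other extreme, tossing a fair coin for each label gets about half of the labels right.

**Open Problem.** Does Theorem 1 hold for every $\varepsilon<1/2$, or does exact counting always allow a simulation that is noticeably better than guessing?
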